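# On the smoothed complexity of swap local search for the capacitated max-k-cut problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Swap local search for the capacitated max-k-cut problem is known to stop after a pseudo-polynomial number of steps. We study how long it runs when the edges of an arbitrary $n$-vertex graph receive independent random weights of bounded density. For every fixed $k\ge3$, in the worst case over graphs and initial partitions, the expected number of steps is $2^{\Theta(n/\log n)}$ under the slowest pivot rule and $2^{\Theta(\sqrt n)}$ under the fastest. Both lower bounds hold for equal capacities and weights uniform on $[1,2]$. The first holds on a forest of stars with a random initial partition. In the second, the initial partition depends on the weights, and the improving swap is unique at every step. For $k=2$ the slowest rule takes $2^{\Theta(\sqrt n)}$ steps, and with densities of order $n^{1/3}$ every rule can be forced to take $2^{\Omega(n^{1/3})}$ steps.

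**Keywords:** Local search; max-k-cut problem; pivot rule; smoothed complexity.

## INTRODUCTION

In the capacitated max-k-cut problem of Gaur *et al.* (2008), the vertices of a weighted graph are distributed among $k$ parts of limited sizes, so as to maximize the weight of the edges between different parts. The basic local search for it swaps two vertices at a time. The swapping criterion originally proposed can cycle (Gaur *et al.*, 2011). Wu & Zhu (2014) accept a swap exactly when it increases the cut, and obtain the running time $O(n^2W)$ for integer weights of total $W$. In the worst case, swap local search needs exponentially many steps already for two parts (Schäffer & Yannakakis, 1991).

Worst case instances use carefully chosen weights, and smoothed analysis (Spielman & Teng, 2004) asks whether they survive random noise. When one vertex is moved at a time and $k$ is fixed, they do not. The smoothed number of steps for max-cut is quasi-polynomial on all graphs (Etscheid & Röglin, 2017; Chen *et al.*, 2020) and polynomial on complete graphs (Angel *et al.*, 2017). Bibak *et al.* (2021) proved a quasi-polynomial bound for max-k-cut on all graphs. For swaps, Chen *et al.* (2024) proved a quasi-polynomial bound for $k=2$ on complete graphs.

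The work closest to ours is that of Michel & Scott (2024). They showed that if up to three vertices may move at once, then local search for max-cut has executions of length $2^{\Omega(\sqrt n)}$ on random weights. The greedy pivot rule avoids these executions. They asked whether a suitable pivot rule always gives an efficient algorithm, and what happens on arbitrary graphs when only two vertices move.

In this paper we answer these questions for swaps. For fixed $k$ and independent weights of bounded density, the expected number of steps, in the worst case over graphs and initial partitions, is as follows.

| | slowest pivot rule | fastest pivot rule |
|---|---|---|
| $k\ge3$ | $2^{\Theta(n/\log n)}$ | $2^{\Theta(\sqrt n)}$ |
| $k=2$ | $2^{\Theta(\sqrt n)}$ | between $2^{\Omega(n^{1/3})}$ and $2^{O(\sqrt n)}$ |

The bound $2^{\Omega(n^{1/3})}$ uses densities of order $n^{1/3}$, and the other lower bounds use weights uniform on $[1,2]$. As in the results above for general graphs, only the edges of the graph receive random weights, and the initial partition may depend on the weights.

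From Michel & Scott (2024) we take the idea of tuning the gain of a vertex by placing its neighbours, using a subset sum theorem of Lueker (1998). Our upper bounds use the rank estimate of Etscheid & Röglin (2017). The main new ingredients are a way to rearrange neighbours during the execution at no cost, a graph on which all pivot rules must simulate the same rotor walk, and a pivot rule whose behaviour has a short description.

## LOCAL SEARCH ALGORITHM

We follow the notation of Wu & Zhu (2014). The graph is $G=(V,E)$, with $|V|=n$ and edge weights $w(u,v)$; non-edges have weight $0$. The parts are $V_1,\dots,V_k$, with capacities $S_1,\dots,S_k$, and $w_{uV_i}$ is the total weight between $u$ and $V_i$. The *cost* of a partition is the total weight of its uncut edges. Throughout, $k$ is fixed and constants may depend on it. Logarithms are binary, and "with high probability" means with probability $1-o(1)$.

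**Initialization.** Take any partition that respects the capacities.

**Iterative step.** Choose $u\in V_i$ and $v\in V_l$, $i\ne l$, whose *gain*
$$w_{uV_i}+w_{vV_l}-w_{uV_l}-w_{vV_i}+2w(u,v)$$
is positive, and swap them. Such a swap is called *improving*.

**Termination.** Stop when there is no improving swap.

The gain is the decrease in cost. A *pivot rule* makes the choice in the iterative step. Let $T_{\max}$ be the length of the longest execution from any initial partition. Let $T_{\min}$ be the maximum, over initial partitions, of the length of the shortest execution. Thus no pivot rule can guarantee fewer than $T_{\min}$ steps.

In this section the graph and the capacities are arbitrary. The weights are independent, take values in $[0,2]$, and have densities at most $\phi$. The *vector* of a swap is the change $\gamma\in\{0,\pm1\}^E$ that it makes in the incidence vector of the cut. Its gain is $w\cdot\gamma$.

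**Remark 1.** An affine space of dimension $r$ projects injectively onto some $r$ coordinates, so it contains at most $2^r$ vectors with entries in $\{0,1\}$. The cuts in an execution are distinct. Hence consecutive swaps whose vectors have rank at most $r$ number fewer than $2^r$.

**Lemma 1.** Let $r\ge2$. Let $\mathcal F$ be a set of at most $K^r$ linearly independent $r$-tuples of integer vectors, not depending on the weights. Consider the executions that can be divided into blocks of at most $2^r$ consecutive swaps, so that every block but the last contains $r$ swaps whose vectors form a member of $\mathcal F$. The expected maximum length of such an execution is at most $2^r(1+2n^2K\phi)$.

**Proof.** Fix a member of $\mathcal F$. Choose $r$ edges on which it has a nonzero minor, and condition on the other weights. The minor is an integer, so the $r$ gains have joint density at most $\phi^r$. They all lie in $(0,x]$ with probability at most $(\phi x)^r$.

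For each member whose $r$ gains are all positive, take its largest gain. Let $\Delta$ be the minimum of these numbers, or $\infty$ if there are none. Then $\Pr(\Delta\le x)\le(K\phi x)^r$, and so
$$\mathbb E[1/\Delta]\le\int_0^\infty\min\{1,(K\phi/y)^r\}\,dy\le2K\phi .$$
Every block but the last gains at least $\Delta$, and the total gain is at most $n^2$. ∎

We also need the following pivot rule, which takes polynomial time per step.

**Span rule.** Fix an order of the vertex pairs, and let $r=\lceil\sqrt n\rceil$. Work in phases, each beginning with the space $U=\{0\}$. If some improving swap has its vector in $U$, perform the first such swap. Otherwise perform the first improving swap, and enlarge $U$ by its vector. End the phase when $\dim U=r$.

**Theorem 1.** The following bounds hold.

(a) $\mathbb E\,T_{\max}\le\phi\,2^{O(n/\log n)}$.

(b) If $k=2$, then $\mathbb E\,T_{\max}\le\phi\,2^{O(\sqrt n)}$.

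(c) The maximum, over initial partitions, of the number of steps of the span rule has expectation at most $\phi\,2^{O(\sqrt n)}$. In particular $\mathbb E\,T_{\min}\le\phi\,2^{O(\sqrt n)}$.

**Proof.** (a) Let $r=\lfloor\frac12\log n\rfloor$, and use blocks of $2^r\le\sqrt n$ swaps. By Remark 1, a full block contains $r$ independent vectors. There are at most $k^nn^{2\sqrt n}$ possible blocks, and we put one such $r$-tuple from each into $\mathcal F$. Lemma 1 applies with $K=2^{O(n/\log n)}$.

(b) Let $r=\lceil\sqrt n\rceil$, and use blocks of $2^r$ swaps. In a full block take the shortest initial segment of rank $r$, and choose $r$ swaps in it with independent vectors. Let $C$ be the set of the at most $2r$ vertices in these swaps. Let $B$ be the set of vertices that move during the segment and have a neighbour in $C$. We claim that $|B|\le6r$.

Let $\sigma_v(t)=\pm1$ indicate the part of $v$ after $t$ steps of the segment. The functions $\sigma_u(t)\sigma_v(t)-\sigma_u(0)\sigma_v(0)$, for $[u,v]\in E$, are $-2$ times the coordinates of the partial sums of the swap vectors. They therefore span a space of dimension $r$.

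Let $\tau(v)$ be the first time at which $v$ moves. Choose $B'\subseteq B$ with $|B'|\ge|B|/2$ on which $\tau$ is injective. Assign each vertex of $B'$ to one of its neighbours in $C$. Among the vertices assigned to $u\in C$, let $y$ have the largest $\tau$. For each other vertex $x$ assigned to $u$, the function
$$\sigma_u(t)\big(\sigma_x(0)\sigma_x(t)-\sigma_y(0)\sigma_y(t)\big)$$
lies in the above space, and it first becomes nonzero at time $\tau(x)$. Taken over all $u$ and $x$, these functions are therefore independent. Thus $|B'|-|C|\le r$, which proves the claim.

The vector of a swap depends only on the parts of the two vertices and of their neighbours. So the $r$ chosen vectors are determined by the first partition of the block, the $r$ pairs, the set $B$, and the parts of $B\cup C$ at $r$ moments. There are at most $2^nn^{2r}(n+1)^{6r}2^{8r^2}$ possibilities. Lemma 1 applies with $K=2^{O(\sqrt n)}$.

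(c) The blocks are the phases, which have fewer than $2^r$ steps by Remark 1. Consider a completed phase with final space $U^*$. Choose a set $D$ of $r$ edges such that projection onto $D$ is injective on $U^*$. There is $\theta\in\mathbb R^D$ with $w\cdot\gamma=\theta\cdot\gamma|_D$ for all $\gamma\in U^*$. Put
$$P=\{y\in\{0,\pm1\}^D:\theta\cdot y>0\}.$$
Open halfspaces through the origin of $\mathbb R^r$ have VC-dimension $r$. By the lemma of Sauer (1972), they cut out at most $(N+1)^r$ subsets of any $N$ points. Given $D$, there are thus at most $(3^r+1)^r\le4^{r^2}$ possible sets $P$.

The phase can be reconstructed, without the weights, from its first partition, $D$, $P$, and the list of the $r$ pairs whose swaps enlarged $U$. Indeed, at each step $P$ tells which swaps with vectors in the current $U$ are improving. If there are none, the next swap is the next pair in the list. Hence there are at most $k^nn^{4r}4^{r^2}$ possibilities for the $r$ vectors that enlarged $U$. Lemma 1 applies with $K=2^{O(\sqrt n)}$. ∎

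## LONGEST EXECUTIONS

From now on $n$ is a large multiple of $k$, and all capacities equal $n/k$. Unless stated otherwise, the weights are independent and uniform on $[1,2]$. We use the following consequence of Lueker (1998, Corollary 3.3), in the form given by Michel & Scott (2024, Lemma 3.1).

**Lemma 2.** There is $c>0$ such that the following holds for all large $M$. If $w_1,\dots,w_M$ are independent and uniform on $[1,2]$, then with probability at least $1-2^{-cM}$, every number in $[-M/5,M/5]$ is within $2^{-cM}$ of a sum $\pm w_1\pm\dots\pm w_M$.

Call a set of $M$ edges *good* if its total weight is within $M/(100k)$ of $3M/2$, and every number within $M/20$ of $3M/4$ is within $2^{-cM}$ of the weight of a subset. The weight of a subset is the average of the total weight and a signed sum. So by Lemma 2 and Hoeffding's inequality, a given set is good with probability $1-2^{-\Omega(M)}$.

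Each construction below specifies polynomially many (in $M$) sets of at least $M$ edges. With high probability all of them are good, and we assume this.

**Lemma 3.** Let a vertex $x$ be joined to $kM$ vertices, called its *helpers*, by $k$ disjoint good sets of $M$ edges. Let $|a_i|\le M/(100k)$ for $i=1,\dots,k$. Then the helpers can be placed so that, for some $\lambda$ and all $i$, the weight between $x$ and its helpers in $V_i$ is within $2^{1-cM}$ of $\lambda+a_i$.

**Proof.** Let $W_i$ be the weight of the $i$-th set, with indices modulo $k$, and put $\lambda=\frac1k\sum_i(W_i-a_i)$. Define $x_0=3M/4$ and $x_i=x_{i-1}+\lambda+a_i-W_{i-1}$. Then $x_k=x_0$. Each increment has absolute value at most $4M/(100k)$, so $|x_i-3M/4|\le M/20$.

From the $i$-th set, put helpers of weight within $2^{-cM}$ of $x_i$ into $V_i$, and the others into $V_{i+1}$. Up to the stated error, $V_i$ receives $x_i+W_{i-1}-x_{i-1}=\lambda+a_i$. ∎

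The next theorem shows that parts (a) and (b) of Theorem 1 are tight. In its first part, the centre of one star passes through exponentially many subset sums in decreasing order. Between two of its moves, its leaves are rearranged within two parts that do not contain it. This leaves the cost unchanged, and only $O(\log n)$ further stars are needed to make these swaps strictly improving.

**Theorem 2.** (a) Let $k\ge3$. There is an $n$-vertex forest of stars and isolated vertices on which, with high probability, a uniformly random feasible partition has an execution of length $2^{\Omega(n/\log n)}$.

(b) Let $k=2$. There is an $n$-vertex forest on which $T_{\max}\ge2^{\Omega(\sqrt n)}$ with high probability.

**Proof.** In both parts $M$ is a large parameter, $\varepsilon=2^{1-cM}$ and $\eta=5\varepsilon$.

(a) The long sequence of swaps uses only three parts, whose indices we read modulo 3. Let $d$ be the least odd integer with $2^{d-2}\ge3M$. The *working stars* are the following:

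- one star with centre $u$, whose leaves form three good sets $H_0,H_1,H_2$ of size $M$ (we identify a leaf with its edge);
- for $0\le\ell<d$ and $i\in\mathbb Z_3$, a star with centre $z_{\ell,i}$ and $kM$ helpers as leaves.

They have $N=O(M\log M)$ vertices in all. Add $4k^4N$ copies of $K_{1,3}$, and fill up with isolated vertices. Take the largest $M$ for which fewer than $n/k$ vertices are not isolated. Then $M=\Theta(n/\log n)$, and every part always contains an isolated vertex.

*Reaching any placement.* In a random partition, a given copy of $K_{1,3}$ lies inside $V_i$ with probability $(1+o(1))k^{-4}$, and two given copies do so with probability $(1+o(1))k^{-8}$. By Chebyshev's inequality, with high probability every part contains at least $2N$ whole copies.

A working leaf can be moved into $V_i$ by swapping it with the centre of an unused copy inside $V_i$. The gain is at least $3-2$. For each working star, first move all leaves into the part of the centre. Next move the centre, if necessary, by an improving swap with an isolated vertex. Then move the leaves to their desired parts. In this way any placement of the working stars can be reached.

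*A recursive procedure.* Put $s_\ell=(-1)^{\ell+1}$. Place $z_{\ell,i}$ in $V_i$, its *home*. By Lemma 3, place its leaves so that the cost of its star, when the centre is in $V_i$, $V_{i+s_\ell}$, $V_{i+2s_\ell}$, is within $\varepsilon$ of
$$\lambda,\qquad\lambda+2\cdot3^\ell\eta,\qquad\lambda+3^\ell\eta,\tag{1}$$
respectively. Here $\lambda$ depends on the star.

The procedure $\mathrm{Move}(x,\ell)$ takes a centre $x$ from its part $V_j$ to $V_{j+s_\ell}$. If $\ell=0$, it swaps $x$ with an isolated vertex. If $\ell\ge1$, it swaps $x$ with $z=z_{\ell-1,\,j+s_\ell}$, and then calls $\mathrm{Move}(z,\ell-1)$ twice.

Suppose that all centres of levels below $\ell$ are at home, and that the move of $x$ lowers the cost of its star by at least $3^\ell\eta-2\varepsilon$. We claim that all swaps of $\mathrm{Move}(x,\ell)$ are improving, and that the lower centres end at home. This is clear for $\ell=0$. For $\ell\ge1$, the first swap displaces $z$ by $-s_\ell=s_{\ell-1}$, so by (1) it gains at least
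$$3^\ell\eta-2\cdot3^{\ell-1}\eta-4\varepsilon>0 .$$
By (1) again, the two recursive calls satisfy the hypothesis and bring $z$ home. The claim follows by induction.

A call that works between one pair of parts makes one call on each of the other two pairs. Thus every call of level 2 produces calls of level 0 on all three pairs. So $\mathrm{Move}(u,d)$ makes at least $2^{d-2}\ge3M$ calls of level 0 on each pair. Since $s_0=-1$, in each of them the isolated vertex goes from some $V_j$ to $V_{j+1}$.

*The long sequence.* Let $T=\lfloor1/(3^d\eta)\rfloor=2^{\Omega(M)}$. For $0\le t\le T+1$, choose $A_t\subseteq H_{t\bmod3}$ with weight within $\varepsilon$ of $3M/4-t3^d\eta$. We maintain the following placement before round $t$: the centre $u$ and the set $A_t$ lie in $V_t$, the set $A_{t+1}$ lies in $V_{t+1}$, and all other leaves of $u$ lie in $V_{t+2}$.

Round $t<T$ is $\mathrm{Move}(u,d)$. Since $s_d=1$, its first swap takes $u$ to $V_{t+1}$. This lowers the cost of the star by $w(A_t)-w(A_{t+1})\ge3^d\eta-2\varepsilon$, so the claim applies.

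For the rest of the round, moving a leaf of $u$ from $V_{t+2}$ to $V_t$ does not change the cost. Such a leaf can therefore replace the isolated vertex in a call of level 0 on this pair. There are enough calls to move all leaves of $u$ in $V_{t+2}\setminus A_{t+2}$ to $V_t$. Since $A_{t+2}$ is disjoint from $A_t$ and $A_{t+1}$, we obtain the placement for round $t+1$. Hence there are at least $T$ improving swaps.

(b) Take a vertex $u$ and two *belts*, numbered 1 and 2. Each belt has one vertex at level 0 and two vertices at each level $1,\dots,M$. One vertex at each positive level is joined to $u$, so each belt has a good set of $M$ edges to $u$. Give $u$ and every belt vertex two good sets of $600M$ leaves as helpers. Fill up with more than $n/2$ isolated vertices. This allows $M=\Theta(\sqrt n)$.

A vertex $v$ of belt $i$ is *occupied* if $v\in V_i$. With brackets denoting indicators, an edge between $u$ and $v$ costs
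$$w(u,v)\big(2[u\in V_i][v\in V_i]+1-[u\in V_i]-[v\in V_i]\big).$$
Use Lemma 3 to cancel the last two terms, and to charge $(M+1-b)\eta$ for an occupied vertex at level $b$. Say that a belt *displays* the set of edges from $u$ to its occupied vertices. Up to a constant, the cost when $u\in V_i$ is then the sum of the charges plus twice the weight displayed by belt $i$. This gives the gain of any swap that moves no helper with error at most $4\varepsilon$.

For $0\le t\le1/((M+1)\eta)$, choose edge sets $A_t$, alternately from the two belts, with weight within $\varepsilon$ of $3M/4-t(M+1)\eta$. Before round $t$, level 0 of each belt is unoccupied and every other level has one occupied vertex. Moreover $u\in V_i$, belt $i$ displays $A_t$, and the other belt displays $A_{t+1}$.

Swap $u$ with the level 0 vertex of belt $i$. This gains at least $(M+1)\eta-8\varepsilon>0$. Swap the occupied vertex at level $M$ of belt $i$ with an isolated vertex. Then, for $b=M,\dots,1$, swap the occupied vertex at level $b-1$ with a vertex at level $b$, chosen so that the belt finally displays $A_{t+2}$. Each of these swaps gains at least $\eta-4\varepsilon>0$. We obtain the placement for round $t+1$, and there are $2^{\Omega(M)}$ rounds. ∎

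## LOWER BOUND FOR EVERY PIVOT RULE

The executions in Theorem 2 rely on bad choices of swaps. We now leave the algorithm no choice.

**Theorem 3.** Let $k\ge3$. There is an $n$-vertex graph on which, with high probability, some initial partition has exactly one execution, and this execution has length $2^{\Omega(\sqrt n)}$. For $k=2$ the same holds with length $2^{\Omega(n^{1/3})}$, provided that certain edges have weights uniform on $[\delta,2\delta]$ instead of $[1,2]$, where $\delta=\Theta(n^{-1/3})$.

Before the proof we describe a long walk, and a graph that encodes it.

**The walk.** Take nodes $1,\dots,m+1$. Node $j\le m$ has two exits, $e_j(1)=j+1$ and $e_j(0)=\max\{j-2,1\}$, except that $e_1(0)=2$. The walk starts at node 1 and ends at node $m+1$. On successive visits to a node it uses exits $0,1,0,1,\dots$.

Let $N_j$ be the number of passages from $j$ to $j+1$. Each node $j\ge2$ is left backwards at least $N_j$ times. Every backward step from $j+1$ or $j+2$ forces a further passage from $j$ to $j+1$. Hence $N_j\ge N_{j+1}+N_{j+2}$ for $j\le m-2$, and the walk has length $2^{\Omega(m)}$.

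**The core.** Node $j\le m$ is represented by two sets of vertices $X_j$ and $Y_j$, called twin *registers*. Their vertices are called *positions*. For $a\in\{0,1\}$, put
$$\mathrm{next}(X_j,a)=Y_j,\qquad\mathrm{next}(Y_j,a)=X_{e_j(a)},$$
where $X_{m+1}$ is only a symbol. Two registers are *adjacent* if one is a value of next at the other.

Each register $R$ has positions $\mathrm{rest}(R,a)$ and $\mathrm{head}(R,a)$ for each *index* $a\in\{0,1\}$. A *handover* is a quadruple $(R,a,R',b)$ with $R'=\mathrm{next}(R,a)\ne X_{m+1}$ and $b\in\{0,1\}$, where we require $b=a$ if $R$ is some $X_j$. For a parameter $L\ge0$, each handover has its own *private* positions: $o_0,\dots,o_L$ in $R$, and two copies of each of $q_1,\dots,q_L$ in $R'$.

A *state* puts one token in each register. A *stop* is a state with one token on a head position and all others on rest positions, in which twins have equal indices, except that $X_j$ and $Y_j$ have opposite indices if the head is in $Y_j$.

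From a stop with tokens on $\mathrm{head}(R,a)$ and $\mathrm{rest}(R',b)$, where $R'=\mathrm{next}(R,a)$, the handover moves these two tokens alternately:
$$\begin{aligned}(\mathrm{head}(R,a),\mathrm{rest}(R',b))&\to(o_0,\mathrm{rest}(R',b))\to(o_0,q_1)\to(o_1,q_1)\to\cdots\\&\to(o_L,q_L)\to(o_L,\mathrm{head}(R',b))\to(\mathrm{rest}(R,1-a),\mathrm{head}(R',b)).\end{aligned}\tag{2}$$
Either copy of each $q_\ell$ may be used. For $L=0$, the pairs containing a $q_\ell$ are omitted. The last state is again a stop. Starting with the head in $X_1$ and all indices 0, successive handovers follow the walk.

The stops and the states occurring in (2) are called *standard*. Two positions are *compatible* if some standard state occupies both. Head positions and the positions $o_0,o_L$ are called *outer*. We join two incompatible positions by a *hard edge* if their registers are equal or adjacent, or if one of the two positions is outer.

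**Lemma 4.** Suppose that one token of a standard state moves to an empty position, and that afterwards no hard edge joins two tokens. Then the move is a step of (2), or the reverse of such a step, or it replaces one copy of some $q_\ell$ by the other, or it leaves all tokens on rest positions.

**Proof.** The definition of standard states gives two facts.

(i) A position is compatible with at most one rest position of the twin register. A rest position determines the index $a$ of every head position or position $o_\ell$ of the twin that is compatible with it.

(ii) Outside the two registers of its handover, a private position is compatible only with rest positions. In the other register of its handover, it is compatible only with the positions paired with it in (2).

Each register is a clique, so the token stays in its register $Q$. Let $x$ be its new position. By (i), the move is not between two rest positions. We distinguish three cases according to the other tokens.

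*All other tokens are on rest positions.* If $x$ is a rest position, we are done. Otherwise, by (ii), both the old position and $x$ are head positions or positions $o_0$. The twin determines $a$, and the token in $\mathrm{next}(Q,a)$ determines $b$. So the move is the first step of (2) or its reverse.

*Another token is on a private position* of a handover $(R,a,R',b)$. If $Q\in\{R,R'\}$, the assertion follows from (ii). Otherwise the moving token was on a rest position, so $x$ is not one. By (ii), $x$ is not outer. Any other choice of $x$ requires a token on another private position of a handover involving $Q$, and there is no such token.

*No other token is on a private position, and one is on* $\mathrm{head}(R',b)$. The positions of $Q$ compatible with this head are rest positions and positions $o_L$ of handovers $(Q,a,R',b)$, so the move involves such a handover. If $Q=X_j$, then $a=b$. If $Q=Y_j$, its twin is on a rest position, which determines $a$. In both cases the only available rest position is $\mathrm{rest}(Q,1-a)$, and undoing the whole handover gives a stop. So the move is the last step of (2) or its reverse. ∎

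**Proof of Theorem 3.** Put $\eta=4^{-m}$ and $\varepsilon=8^{-m}$, and choose $M=\Theta(m)$ with $2^{1-cM}\le\varepsilon$.

*The graph.* For $k\ge3$, take the core with $L=0$. For $k=2$, take $L=2M$ and $\delta=1/(100L)$, and add *soft edges* with weights uniform on $[\delta,2\delta]$. In each handover they join the first copy of $q_\ell$ to $o_{\ell-1}$ if $\ell\le M$, and to $o_\ell$ if $\ell>M$. After division by $\delta$, these two sets of $M$ edges are good.

A core vertex $x$ with $d_x$ core neighbours receives $k$ good sets of $M+200kd_x$ helpers. Each helper belongs to its own copy of the complete $k$-partite graph with classes of size 4. We always place the classes of such a copy in different parts. This can be done whichever part is prescribed for the helper.

Every register has $O(L+1)$ positions and $O(1)$ adjacent registers, and there are $O(m)$ outer positions. So the core has $O(m(L+1)^2+m^2(L+1))$ edges. The number $N$ of vertices so far is therefore $O(m^2)$ for $k\ge3$ and $O(m^3)$ for $k=2$. We can thus arrange $N+4\le n/k$, with $m=\Theta(\sqrt n)$ and $m=\Theta(n^{1/3})$ respectively.

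Empty positions lie in $V_1$. Positions carrying tokens lie in $V_2$, except that for $k\ge3$ one token, the *red* one, lies in $V_3$. We start at the first stop of the walk, with the red token, if any, on the head. One more complete $k$-partite graph, with one class of size at least 4 in each part, brings all parts to size $n/k$. The resulting graph does not depend on the weights.

*Prices.* The indicator that a core edge $[x,y]$ is uncut equals
$$[x\in V_1]+[y\in V_1]-1+\pi(x,y).$$
Here $\pi(x,y)=0$ if an end is in $V_1$. Otherwise $\pi(x,y)$ is 2 if the ends are in the same part, and 1 if they are not.

Let any *prices* $F(x,i)\in[-1,1]$ be given. Apply Lemma 3 to each core vertex $x$, with $a_i=F(x,i)-[i=1]D_x$, where $D_x\le2d_x$ is the weight of the core edges at $x$. As long as only core vertices move, the cost is then
$$\text{constant}+\sum_{\text{core edges}}w(x,y)\pi(x,y)+\sum_i\sum_{\text{core }x\in V_i}F(x,i),\tag{3}$$
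up to errors that affect the gain of a swap by at most $4\varepsilon$.

We put $F(x,1)=0$. Every other placement of a core vertex that is not priced below is *forbidden* and has price 1.

We use the hitting time potential for rotor walks (see Holroyd & Propp, 2010). Let $p_R$ be the expected number of steps from $R$ to $X_{m+1}$, when each step applies next with a uniformly random index. From any register, the end is reached within $2m$ steps with probability at least $2^{-m}$. Hence $p_R\le2m2^m$. Put $\rho_{R,a}=\frac12p_{\mathrm{next}(R,a)}$. Since $p_R=1+\rho_{R,0}+\rho_{R,1}$, every handover satisfies
$$(\rho_{R,1-a}+p_{R'})-(\rho_{R,a}+p_R)=-1.\tag{4}$$

*Prices for $k\ge3$.* We use the following prices, in units of $\eta$.

| position | in $V_2$ | in $V_3$ |
|---|---|---|
| $\mathrm{rest}(R,a)$ | $\rho_{R,a}$ | forbidden |
| $\mathrm{head}(R,a)$ | $\rho_{R,a}-\frac14$ | $\rho_{R,a}+p_R$ |
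| $o_0$ of $(R,a,R',b)$ | $\rho_{R,1-a}+\frac14$ | $\rho_{R,a}+p_R-\frac14$ |

A handover is carried out by four *forward swaps*:

1. The red token moves from $\mathrm{head}(R,a)$ to $o_0$.
2. The token of $R'$ moves to $\mathrm{head}(R',b)$.
3. The vertices $o_0$ and $\mathrm{head}(R',b)$ are swapped, so that the head becomes red.
4. The token of $R$ moves to $\mathrm{rest}(R,1-a)$.

By the table, swaps 1, 2 and 4 each lower (3) by $\eta/4$. By (4), the four together lower it by $\eta$. Hence swap 3 also lowers it by $\eta/4$.

*Prices for $k=2$.* The *forward swaps* are now the steps of (2), using one *allowed* copy of each $q_\ell$. The other copy is forbidden in $V_2$. Put
$$F(\mathrm{rest}(R,a),2)=\eta\rho_{R,a},\qquad F(\mathrm{head}(R,a),2)=\eta(\rho_{R,a}+p_R)-\delta .$$
By (4), a whole handover lowers (3) by $\eta$.

Let $J$ and $J'$ be the sets of soft edges at the allowed copies with $\ell\le M$ and $\ell>M$, respectively. An edge of $J$ starts to contribute to (3) at a move in $R'$, and ceases to do so at a move in $R$. For $J'$ the roles are reversed. So the moves in $R'$ together change (3) by
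$$\eta p_{R'}-\delta+2w(J)-2w(J').$$
Since the two scaled sets of soft edges are good, we can choose the allowed copies so that this is within $4\varepsilon$ of $-\eta/2$. The total change from the moves in $R$ is then also within $4\varepsilon$ of $-\eta/2$.

Now price the private positions on the two routes so that, in each of the two registers, all moves lower (3) by the same amount. Every forward swap then lowers (3) by at least $\eta/(4L+8)$. Consecutive prices on a route differ by at most $4\delta+\eta\le5\delta$. So all these prices have absolute value at most $2\delta+5\delta(L+1)\le1/8$.

*No other swap is improving.* For large $m$, in both cases, forward swaps are improving and their reverses are not. Consider a standard state with no forbidden placement, all vertices outside the core being in their initial parts. Unforbidden prices have absolute value at most $1/8$. Hard edges contribute nothing to (3), and soft edges contribute at most $4\delta\le1/25$.

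In any swap, a vertex outside the core acquires at least three uncut edges in its $k$-partite graph, and loses at most one uncut edge to the core. This raises the cost by at least 1. By (3), moving one core vertex lowers the cost by at most $1/2$. Hence every swap involving a vertex outside the core raises the cost by at least $1/2$.

A swap inside the core that creates a forbidden placement, or a hard edge between tokens, raises the cost by at least $1-\frac48-\frac1{25}-4\varepsilon>\frac14$.

A remaining swap either exchanges two occupied positions or moves one token. In the first case $k\ge3$, and it is swap 3 or its reverse, since a rest position may not be red. In the second case, by Lemma 4, it is a forward swap, or the reverse of one, or it leaves all tokens on rest positions. For $k\ge3$ the last possibility is forbidden. For $k=2$ it moves a token from a head or from some $o_0$, of price at most $-\delta/2$, to a position of nonnegative price, so it is not improving.

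Thus the only improving swap is the next forward swap, and there is none at the final stop. The unique execution follows the walk, and has length $2^{\Omega(m)}$. ∎

Combining the three theorems gives the orders stated in the introduction.

**Corollary 1.** Fix $k\ge3$ and $\phi\ge1$, and let $n$ range over multiples of $k$. Over all $n$-vertex graphs, capacities, and independent weights on $[0,2]$ with densities at most $\phi$,
$$\sup\mathbb E\,T_{\max}=2^{\Theta(n/\log n)},\qquad\sup\mathbb E\,T_{\min}=2^{\Theta(\sqrt n)}.$$
For $k=2$, $\sup\mathbb E\,T_{\max}=2^{\Theta(\sqrt n)}$.

**Proof.** The upper bounds are Theorem 1. The lower bounds follow from Theorems 2 and 3, since the uniform distribution on $[1,2]$ has density 1. ∎

The pseudo-polynomial form of the bound of Wu & Zhu (2014) is also unavoidable, even for random integer weights and the best pivot rule.

**Corollary 2.** Let $k\ge3$, and let $A$ be an integer with $n^2\le A\le2^{\sqrt n}$. There is an $n$-vertex graph such that, for independent weights uniform on $\{A,\dots,2A-1\}$ with total $W$, with high probability $T_{\min}\ge W^{\Omega(1)}$.

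**Proof.** The construction of Theorem 3 works for every large $m$ with $N+4\le n/k$. Take such an $m=\Theta(\log A)$ with $16n4^m\le A$. At each partition of the forced execution, every swap has gain of absolute value at least $\eta/8$. Replace each weight $w$ by $\lfloor Aw\rfloor$. A gain $g$ becomes a number that differs from $Ag$ by less than $2n\le A\eta/8$, so no sign changes. The execution still has $2^{\Omega(m)}=A^{\Omega(1)}$ steps, and $W\le An^2\le A^2$. ∎

For $k=2$ we have not determined the order of $T_{\min}$: a gap remains between the exponents $n^{1/3}$ and $\sqrt n$. The initial partition in Theorem 3 is chosen after the weights, so the theorem does not bound the running time of a particular pivot rule from a random partition. Nor does it say that a local optimum is hard to find by other methods. Finally, our graphs are not complete, so the lower bounds do not apply to the model of Chen *et al.* (2024), in which every pair of vertices is perturbed.

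## REFERENCES

Angel, O., Bubeck, S., Peres, Y. & Wei, F. 2017. Local max-cut in smoothed polynomial time. Proceedings of the 49th ACM Symposium on Theory of Computing. arXiv:1610.04807.

Bibak, A., Carlson, C. & Chandrasekaran, K. 2021. Improving the smoothed complexity of FLIP for max cut problems. ACM Transactions on Algorithms **17**(3). arXiv:1807.05665.

Chen, X., Guo, C., Vlatakis-Gkaragkounis, E. V., Yannakakis, M. & Zhang, X. 2020. Smoothed complexity of local Max-Cut and binary Max-CSP. Proceedings of the 52nd ACM Symposium on Theory of Computing. arXiv:1911.10381.

Chen, X., Guo, C., Vlatakis-Gkaragkounis, E. V. & Yannakakis, M. 2024. Smoothed complexity of SWAP in local graph partitioning. Proceedings of the ACM-SIAM Symposium on Discrete Algorithms. arXiv:2305.15804.

Etscheid, M. & Röglin, H. 2017. Smoothed analysis of local search for the maximum-cut problem. ACM Transactions on Algorithms **13**(2).

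Gaur, D. R., Krishnamurti, R. & Kohli, R. 2008. The capacitated max k-cut problem. Mathematical Programming **115**(1): 65-72.

Gaur, D. R., Krishnamurti, R. & Kohli, R. 2011. Erratum to: The capacitated max k-cut problem. Mathematical Programming **126**(1): 191.

Holroyd, A. E. & Propp, J. 2010. Rotor walks and Markov chains. Contemporary Mathematics **520**: 105-126.

Lueker, G. S. 1998. Exponentially small bounds on the expected optimum of the partition and subset sum problems. Random Structures and Algorithms **12**(1): 51-62.

Michel, L. & Scott, A. 2024. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594, version of September 2024.

Sauer, N. 1972. On the density of families of sets. Journal of Combinatorial Theory, Series A **13**(1): 145-147.

Schäffer, A. A. & Yannakakis, M. 1991. Simple local search problems that are hard to solve. SIAM Journal on Computing **20**(1): 56-87.

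Spielman, D. A. & Teng, S.-H. 2004. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM **51**(3): 385-463.

Wu, J. & Zhu, W. 2014. On a local search algorithm for the capacitated max-k-cut problem. Kuwait Journal of Science **41**(3): 129-138.
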